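\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\mmse}{\operatorname{mmse}}
\begin{document}

\title{Capacity of Relay Channels with Inter-symbol Interference and Colored Gaussian Noise at High Relay Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The real Gaussian relay channel with inter-symbol interference (ISI) and colored noise is studied at a fixed source power. The relay is full-duplex and strictly causal, the two noises are independent, and the links and noises have finite memory and no spectral nulls. Let $C_\infty$ be the capacity when the destination also observes the output of the relay's receiver. An integer determined by the tap delays and the noise memories divides these channels into two classes. In the first class, the capacity equals $C_\infty$ whenever the relay power $P_R$ exceeds an explicit finite threshold. In the second class, the capacity is below $C_\infty$ at every finite power, and the difference is $(K+o(1))P_R^{-1/\mu}$ as $P_R\to\infty$. Here $\mu$ is the fraction of the band occupied by water-filling, and $K$ is found in closed form. The relay runs a possibly unstable filter with modulo arithmetic and forwards the corrections digitally. The matching converse applies to arbitrary codes. Examples show that an arbitrarily weak echo can change the class of a channel, and that the capacity depends on the phases of the links.
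\end{abstract}

\section{Introduction}
The study of the relay channel began with van der Meulen \cite{Meulen}. The decode-and-forward (DF) rate, the compress-and-forward (CF) rate and the cut-set bound are due to Cover and El Gamal \cite{CEG}. For the memoryless Gaussian channel these bounds are within a constant of each other \cite{Chang,Jin}, and the cut-set bound is strictly loose when all gains are nonzero \cite{GN,EGN}. Cover \cite{Cover87} asked how good the relay-to-destination link must be for the capacity to reach the value $C_\infty$ obtained when the destination sees both channel outputs. Wu, Barnes and \"Ozg\"ur \cite{WBO} showed that, for a memoryless Gaussian channel with a digital relay link, no finite link rate suffices.

For channels with inter-symbol interference (ISI), multi-letter expressions appear in \cite{Marina}. Choudhuri and Mitra \cite{CM} treated ISI together with colored noise. Following the circular method of \cite{Hirt,Goldsmith}, they obtained spectral formulas for the DF and CF rates and for a cut-set expression. At high relay power their cut-set expression equals $C_\infty$, while both of their rates remain below it.

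In this paper we determine when $C_\infty$ is reached and, when it is not, the exact first-order loss. We assume a strictly causal relay, independent noises, finite memory and no spectral nulls. Both answers come from one rational function $F(z)$. It is the relay filter that would make the destination's input a sufficient statistic for the source signal.
\begin{itemize}
\item If $F(\infty)=0$, the capacity is exactly $C_\infty$ above an explicit relay power. This holds even if $F$ has poles outside the unit circle, so that no stable causal filter implements it.
\item Otherwise the capacity is always below $C_\infty$, and it equals $C_\infty-(K+o(1))P_R^{-1/\mu}$ as the relay power $P_R$ grows. Here $\mu$ is the occupied fraction of the band. The constant $K$ is explicit, and each zero of $F$ outside the unit circle reduces it.
\end{itemize}
The rates of \cite{CM} depend only on the magnitudes of the frequency responses, and we show that they are not optimal in general. We also show that the cut-set expression of \cite{CM} can be exceeded by a relay that acts symbol by symbol, so our converse is proved independently of it.

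The closest earlier capacity results are those of El Gamal, Hassanpour and Mammen \cite{EHM} and Baik and Chung \cite{Baik}. They showed that amplify-and-forward attains $C_\infty$ when a relay without delay has enough power, and the idea of forming the sufficient statistic over the air comes from that work. Stable causal relay filters for ISI channels were optimized numerically in \cite{KSL}. Our relay uses the modulo recursion of Tomlinson and Harashima \cite{Tomlinson,Harashima}. Its digital cost is the one familiar from control over rate-limited links \cite{Tatikonda,NairEvans}, and its filter is selected through the Youla parametrization \cite{Youla}. Hybrid analog/digital relaying for memoryless networks is developed in \cite{Minero}. Modulo operations are used in \cite{GDY} for a digital relay link when the noises at the relay and destination are correlated. Our converse uses the I-MMSE formula \cite{GSV}, the near-Gaussian output law of good codes \cite{SV}, and a weak side observation in the spirit of \cite{Montanari}.

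Section II describes the linear and circular models. Section III gives an achievable rate and an upper bound, and Section IV shows that they meet at high relay power. Section V contains examples and Section VI concludes. Three lemmas are proved in the appendices.

\section{Channel Models and Capacity Relationships}
All signals are real and all logarithms are natural. As in \cite{CM}, the outputs at the relay and the destination are
\begin{align}
Y_{R,k}&=\sum_{i=0}^m h_{SR,i}X_{k-i}+V_{R,k},\nonumber\\
Y_{D,k}&=\sum_{i=0}^m\left(h_{SD,i}X_{k-i}+h_{RD,i}X_{R,k-i}\right)+V_{D,k}.\label{eq:model}
\end{align}
The inputs vanish before time $1$, and $X_{R,k}$ is a function of $Y_{R,1},\dots,Y_{R,k-1}$. The expected average powers of $X$ and $X_R$ are at most $P_S>0$ and $P_R$. The noises are stationary zero-mean Gaussian processes, independent of each other and of the message. Their autocorrelations vanish beyond lag $m$, and their spectra are $N_R(z)$ and $N_D(z)$. We put $H_l(z)=\sum_i h_{l,i}z^{-i}$ for $l\in\{SR,SD,RD\}$.

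\emph{Throughout the paper, $H_{SR},H_{SD},H_{RD},N_R,N_D$ have no zeros on the unit circle.} The source power is fixed, and the capacity is denoted by $C(P_R)$.

For a function $f$ of $z=e^{j\omega}$, let $\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega$ and $\av{f}_{\mathcal A}=\av{f1_{\mathcal A}}$. Define
\[
a_{SR}=\frac{|H_{SR}|^2}{N_R},\quad a_{SD}=\frac{|H_{SD}|^2}{N_D},\quad a_{RD}=\frac{|H_{RD}|^2}{N_D},\quad g=a_{SR}+a_{SD}.
\]
Let $S=(\lambda-1/g)^+$ be the water-filling spectrum with $\av{S}=P_S$, and put
\[
\cE=\{S>0\},\quad \mu=\av{1}_{\cE},\quad t=S+\frac1g,\quad w=g-\frac1t=\frac{gS}{\lambda},\quad C_\infty=\frac12\av{\log(gt)}.
\]
On $\cE$ we have $t=\lambda$ and $gS=\lambda g-1$. The latter is a nonzero rational function, so $\av{\log gS}_{\cE}$ is finite.

The \emph{matched relay filter} is
\begin{equation}\label{eq:F}
F(z)=\frac{H_{SR}(1/z)\,N_D(z)}{H_{SD}(1/z)\,H_{RD}(z)\,N_R(z)}=z^L\,\frac{p(z)}{q(z)},
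\end{equation}
where $p,q$ are coprime real polynomials in $z^{-1}$ with $p_0=p(\infty)\ne0$ and $q(\infty)=1$. Comparing orders at infinity gives
\begin{equation}\label{eq:L}
L=m_{SR}-m_{SD}+\ell_{RD}+i_D-i_R.
\end{equation}
Here $m_l$ is the index of the last nonzero tap of link $l$, and $\ell_{RD}$ is the index of the first nonzero tap of the $RD$ link. The integers $i_R,i_D$ are the largest lags at which the noise autocorrelations are nonzero.

Let $\rho\ge1$ be the product of the moduli of the zeros of $F$ in $1<|z|<\infty$, counted with multiplicity. Define
\begin{equation}\label{eq:K}
B=\av{\log\frac{a_{SR}}{a_{RD}\,g}}-2\log\rho,\qquad
K=\frac\mu2\exp\left(\frac{\av{\log gS}_{\cE}+B}{\mu}\right).
\end{equation}
We write $M(f)=\exp\av{\log|f|}$, so that $\rho=M(p)/|p_0|$ by Jensen's formula. For a polynomial $f$, $\|f\|_1$ is the sum of the moduli of its coefficients. The power received by the relay is at most
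\[
P_Y=P_S\max_\omega|H_{SR}|^2+\av{N_R}.
\]

We next describe the circular channel of length $n>2m$. A continuous function on the unit circle with $f(\bar z)=\overline{f(z)}$ acts on $\mathbb R^n$ as the real circulant matrix with eigenvalues $f(e^{2\pi jk/n})$. The circular channel is
\[
Y_R=H_{SR}X+V_R,\qquad Y_D=H_{SD}X+H_{RD}X_R+V_D,
\]
where the noises have circulant covariances $N_R$ and $N_D$. Any $n-m$ consecutive noise samples have the same law as in \eqref{eq:model}. Put
\[
\tilde Y=H_{RD}^{-1}(H_{SD}X+V_D),\qquad \phi=\frac{H_{RD}\overline{H_{SD}}}{N_D\,g},
\]
and define $T$, $Z$ and $\zeta$ by
\begin{equation}\label{eq:T}
T=\phi(\tilde Y+FY_R)=X+Z,\qquad Y_R=H_{SR}(T+\zeta).
\end{equation}
Then $Z=g^{-1}(\overline{H_{SR}}V_R/N_R+\overline{H_{SD}}V_D/N_D)$ has spectrum $1/g$. Its cross-spectrum with $V_R/H_{SR}=Z+\zeta$ is also $1/g$. Hence $X,Z,\zeta$ are independent, and $\zeta$ has spectrum $\nu=1/a_{SR}-1/g>0$. Direct substitution gives
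\begin{equation}\label{eq:ident}
|\phi|^2=\frac{a_{SD}a_{RD}}{g^2},\qquad
\sigma:=|H_{SR}|^2\nu=\frac{N_Ra_{SD}}{g},\qquad
|F|^2\sigma=\frac{a_{SR}}{a_{RD}\,g}.
\end{equation}
The last identity shows that
\begin{equation}\label{eq:B}
B=\av{\log\left(p_0^2\sigma/|q|^2\right)}.
\end{equation}

The letter $c$ denotes a positive constant that is independent of $n$ and may change from line to line. We use three standard facts.

\emph{CF bound} (\cite[Theorem 6]{CEG}, in the form of \cite[Theorem 16.4]{EK}). Consider a memoryless relay channel with source input $X$ and relay input $U$. For independent $X,U$ and any test channel from $Y_R$ to $\hat Y_R$, the capacity is at least
\begin{equation}\label{eq:CF}
\min\{I(X;Y_D,\hat Y_R|U),\ I(X,U;Y_D)-I(Y_R;\hat Y_R|X,U,Y_D)\}.
\end{equation}
We use its usual extension to real vector alphabets with average power constraints.

\emph{I-MMSE formula} \cite{GSV}. Let $U$ be a vector with finite second moment, $\mathcal B$ any side information, and $\Xi$ a standard normal vector independent of both. Then
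\begin{equation}\label{eq:immse}
I(U;\sqrt s\,U+\Xi\,|\,\mathcal B)=\frac12\int_0^s\mmse(U\,|\,\mathcal B,\sqrt r\,U+\Xi)\,dr,
\end{equation}
where $\mmse$ is the total mean squared error. The error in each coordinate is nonincreasing in $r$.

\emph{Perturbation bound.} Let $U$ be a Gaussian vector of dimension $O(n)$ whose covariance eigenvalues are bounded away from zero. If $\E\|\mathbf e\|^2\le n\epsilon$ with $\epsilon\le1$, then, for any dependence between $U$ and $\mathbf e$,
\begin{equation}\label{eq:pert}
h(U+\mathbf e)\le h(U)+cn\sqrt\epsilon.
\end{equation}
To see this, bound the left side by the cross-entropy with the density of $U$ and apply the Cauchy--Schwarz inequality.

\section{Bounds on the Capacity}
\subsection{Achievable Rate: Modulo Filtering with Compress-and-Forward}
A rational filter with poles outside the unit circle has a stable implementation that is not causal. If it vanishes at infinity, it also has a strictly causal implementation that is not stable. Our relay runs the second one and keeps it bounded by discrete corrections. Once the destination removes the corrections, it sees the effect of the first one.

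\begin{mydef}
A filter $G=u/v$ is \emph{admissible} if $u,v$ are real polynomials in $z^{-1}$, $u(\infty)=0$, $v(\infty)=1$, and $v$ has no zeros on the unit circle. A \emph{realization} of power $P_A$ and rate $R_A$ assigns, for each $n$, a vector $x\in\mathbb R^n$ and a discrete label $W$ to each $y\in\mathbb R^n$, with the following properties.
\begin{enumerate}
\item $x_i$ depends only on $y_1,\dots,y_{i-1}$, and $|x_i|\le c(1+\sum_{1\le j\le c}|y_{i-j}|)$.
\item $v*x=u*y+f(W)$ on $\{1,\dots,n\}$ for a deterministic map $f$. Here $*$ is linear convolution with zero initial values.
\item For any random $y$ with $\E\|y\|^2\le nP_Y+o(n)$, we have $\E\|x\|^2\le nP_A+o(n)$ and $H(W)\le nR_A+o(n)$.
\end{enumerate}
\end{mydef}

\begin{theorem}\label{thm:ach}
Let $G$ be admissible, with a realization of power $P_A$ and rate $R_A$. If $\theta>0$, $P_U>0$ and $\sqrt{P_R}\ge\sqrt{P_U}+\sqrt{P_A}$, then
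\[
C(P_R)\ge\min\left\{C_\infty-\frac{\mu\theta}2,\ \frac12\log P_U-R_A-\frac12\av{\log D_\theta}\right\},
\]
where
\[
D_\theta=\frac1{a_{RD}}+|G|^2N_R+\frac{w\sigma}{g\theta}|F-G|^2.
\]
\end{theorem}

The realizations needed to apply the theorem are supplied by the next lemma, which is proved in Appendix A.

\begin{lemma}\label{lem:real}
Let $G=u/v$ be admissible.
\begin{enumerate}
\item[(i)] If $u\neq0$, there is a realization with $P_A=\frac14\|u\|_1^2P_Y$ and $e^{R_A}=\sqrt{2\pi e}\,(2+\frac12\|v\|_1)$.
\item[(ii)] For each $\eta>0$, there is a realization with $R_A=\log M(v)+\eta$ and $P_A<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
Divide time into frames of $n$ samples, separated by $m$ silent samples. In each frame the relay sends $U+x$. The vector $U$ depends only on earlier frames, and $(x,W)$ is the realization applied to the current frame of $Y_R$. This defines a relay channel with inputs $(X,U)$ that is memoryless from frame to frame.

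We apply \eqref{eq:CF} with $X\sim\mathcal N(0,S)$, $U\sim\mathcal N(0,P_UI)$ and $\hat Y_R=(W,\hat Y)$, where
\[
\hat Y=\sqrt{w/\theta}\,\phi\,(F-G)Y_R+\Xi
\]
and $\Xi$ is an independent standard normal vector. By property 3 and the triangle inequality, the power constraints hold up to $o(1)$. Such an excess is removed by idling for a vanishing fraction of the time.

Write $\doteq$ for equality up to a vector of expected squared norm $O(1)$. Couple the noises with circular noises that agree with them on the first $n-m$ samples. Let $Y_R^c,\tilde Y,T$ be the resulting circular quantities. Linear and circular convolution differ in $O(1)$ coordinates. Properties 1 and 2 therefore give $vx\doteq uY_R^c+f(W)$. The circulant matrices $v^{-1}$ and $H_{RD}^{-1}$ have bounded norms, so
\begin{align*}
H_{RD}^{-1}Y_D-U-v^{-1}f(W)&\doteq Y':=\tilde Y+GY_R^c,\\
\hat Y&\doteq\hat Y':=\sqrt{w/\theta}\,\phi\,(F-G)Y_R^c+\Xi.
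\end{align*}

By \eqref{eq:T}, $\sqrt{w/\theta}\,\phi Y'+\hat Y'=\sqrt{w/\theta}\,T+\Xi$. Thus $(Y_D,U,W,\hat Y)$ determines this Gaussian observation of $X$ up to an error of energy $O(1)$. Write $X=S^{1/2}X_0$ with $X_0$ standard normal. Use the linear estimator of $X_0$ designed for the exact observation, and apply \eqref{eq:pert} to its error. This gives
\[
\frac1nI(X;Y_D,\hat Y_R|U)\ge\frac12\av{\log\frac{t+\theta/w}{1/g+\theta/w}}_{\cE}-o(1)\ge C_\infty-\frac{\mu\theta}2-o(1).
\]
The last step holds because $r\mapsto\log\frac{t+r}{1/g+r}$ is convex, with derivative $-w$ at $r=0$.

By the chain rule, the second term of \eqref{eq:CF} equals
\[
h(Y_D)-H(W|X,U)-h(Y_D,\hat Y|X,U,W)+h(\Xi).
\]
Given $(X,Y_R)$, the vector $Y_D$ is Gaussian. Its covariance differs from the circulant matrix $P_U|H_{RD}|^2+N_D$ by a matrix of bounded rank, and both have eigenvalues in a fixed compact subset of $(0,\infty)$. Hence
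\[
h(Y_D)\ge\frac n2\av{\log\left(2\pi eP_U|H_{RD}|^2\right)}-o(n).
\]
Given $X$, the $2\times2$ spectral matrix of $(Y',\hat Y')$ has determinant
\[
\frac1{a_{RD}}+|G|^2N_R+\frac{w}{\theta}|\phi|^2|F-G|^2\frac{N_R}{a_{RD}}=D_\theta,
\]
by \eqref{eq:ident}. So \eqref{eq:pert} gives
\[
h(Y_D,\hat Y|X,U,W)\le\frac n2\av{\log\left((2\pi e)^2|H_{RD}|^2D_\theta\right)}+o(n).
\]
Finally, $H(W|X,U)\le nR_A+o(n)$ and $h(\Xi)=\frac n2\log2\pi e$. Divide by $n+m$ and let $n\to\infty$.
\end{proof}

The choice $G=0$ is a Gaussian CF scheme of the kind considered in \cite{CM}. With a general $G$, only the residual $(F-G)Y_R$ has to be quantized.

\subsection{Capacity Upper Bound}
\begin{theorem}\label{thm:conv}
For every $P_R$, $C(P_R)\le C_\infty$. If $L\ge0$, then for each $\tau\in(0,\frac12)$ there is a $\delta_0>0$ such that, for all $\delta\in(0,\delta_0)$ and all $P_R$,
\[
C(P_R)>C_\infty-\delta\quad\Longrightarrow\quad P_R\ge(1-2\tau)(K/\delta)^{\mu}.
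\]
\end{theorem}

The proof rests on three lemmas. To state them, we embed a code in the circular channel without changing what the relay knows at each time. In this subsection and in Appendix B, constants may depend on the channel, $P_S$ and $\tau$, but not on $P_R$ or $\delta$.

Take a code of length $n_0$. Put $c_1=m+\deg p+\deg q$ and $n=n_0+c_1+|L|+1$, and pad both inputs with zeros. On the coordinates $1,\dots,n_0$, the circular channel then reproduces \eqref{eq:model}. Let $\cW=\{1-m,\dots,n_0\}$, with indices taken modulo $n$. Let $A$ be an independent vector that is zero on $\cW$ and standard normal on the remaining coordinates. Define
\begin{equation}\label{eq:Y}
Y=H_{RD}^{-1}Y_D+A=\tilde Y+X_R+A,\qquad \bar Y=\phi Y=T+\Theta,
\end{equation}
where $\Theta=\phi(X_R+A-FY_R)$ is a function of $(Y_R,A)$. The decoder's observation is a function of $Y$. By \eqref{eq:T}, $X\to T\to Y$ is a Markov chain.

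Except in Lemma \ref{lem:causal}, we use coordinates in the real Fourier basis. The covariances of $Z$ and $\zeta$ are diagonal in this basis, and $g_k,t_k,w_k,\nu_k,S_k$ denote values at the frequency of coordinate $k$. Let $\mathsf Q$ be the law under which $T\sim\mathcal N(0,\operatorname{diag}t_k)$ and all observations are generated from $T$ as before. Let $\mathsf D$ be the relative entropy of the actual law of $T$ with respect to its law under $\mathsf Q$. Then
\[
I(X;T)+\mathsf D=\frac12\sum_k\left[\log(g_kt_k)+\frac{\E X_k^2-S_k}{t_k}\right]\le nC_\infty+o(n),
\]
because $t_k\ge\lambda$, with equality when $S_k>0$. Fano's inequality now gives $C(P_R)\le C_\infty$. If $C(P_R)>C_\infty-\delta$, it also gives arbitrarily long codes for which
\begin{equation}\label{eq:star}
[I(X;T)-I(X;Y)]+\mathsf D\le n\delta.
\end{equation}
Both summands are nonnegative. We fix such a code, with $\delta<1$ small.

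Put $\kappa=\delta^{1/32}$ and $\cI=\{k:w_k>\kappa\}$. A subscript $+$ selects the coordinates in $\cI$, and a subscript $-$ selects the others. Split $\zeta=\zeta_1+\zeta_2$ into independent Gaussian vectors with spectra $\tau\nu$ and $(1-\tau)\nu$, and set
\[
J=T+\zeta_1,\qquad \cJ=(J,T_-,\Theta_-).
\]

The first lemma is the only place where causality is used.

\begin{lemma}\label{lem:causal}
If $L\ge0$, then $h(Y|T,J)\ge\frac n2\left[\log(2\pi e(1-\tau))+B\right]-o(n)$.
\end{lemma}
\begin{proof}
We work in time coordinates. The vector $\xi=q^{-1}H_{SR}\zeta_2$ is independent of $(T,J)$ and has spectrum $(1-\tau)\sigma/|q|^2$. Up to vectors determined by $(T,J)$,
\[
Y_R=q\xi,\qquad Y=-z^Lp\,\xi+X_R+A.
\]
The indices $-c_1,\dots,n_0+L$ represent each residue modulo $n$ once. Given $(T,J)$, the input $X_{R,i}$ for $i\in\cW$ depends only on $\xi_{-c_1},\dots,\xi_{i-1}$. Since $L\ge0$,
\[
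Y_i=-p_0\,\xi_{i+L}+\text{a function of }(T,J,\xi_{-c_1},\dots,\xi_{i+L-1}),\qquad i\in\cW.
\]
The chain rule gives
\[
h(Y_{\cW}|T,J)\ge\sum_{i\in\cW}\left[\log|p_0|+h(\xi_{i+L}|\xi_{-c_1},\dots,\xi_{i+L-1})\right]=n\log|p_0|+h(\xi)+O(1).
\]
The other coordinates of $Y$ contribute a nonnegative conditional entropy because of $A$. The claim follows from \eqref{eq:B}.
\end{proof}

The second lemma states that the destination can estimate $T_+$ roughly, given side information of very low rate. Its proof is in Appendix B.

\begin{lemma}\label{lem:coarse}
Let $\Omega=\delta^{1/8}T_++\Xi$, where $\Xi$ is an independent standard normal vector. Under \eqref{eq:star},
\[
I(T;\Omega)\le cn\delta^{1/4},\qquad \mmse(T_+|Y,T_-,\Omega)\le cn\delta^{1/8}/\kappa.
\]
\end{lemma}

The third lemma supplies the sharp constant. For $k\in\cI$, let $\gamma_k=g_k+1/(\tau\nu_k)$. Put $\Gamma=\operatorname{diag}\gamma_k$ and $O_s=\sqrt s\,\Gamma^{1/2}\Theta_++\Xi'$, where $\Xi'$ is a further independent standard normal vector.

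\begin{lemma}\label{lem:fine}
Let $\epsilon_k(s)=\mmse(\Theta_k|\cJ,O_s)$. Under \eqref{eq:star}, for every $s>0$,
\[
\sum_{k\in\cI}w_k\epsilon_k(s)\le n\left(2\delta+4/s^2\right).
\]
\end{lemma}
\begin{proof}
Since $Y_R=H_{SR}(J+\zeta_2)$, the pair $(\Theta,O_s)$ is independent of $(X,T)$ given $J$. In particular, $\Theta_+$ is independent of $(X,T_+)$ given $(\cJ,O_s)$, and
\begin{equation}\label{eq:f0}
I(X;Y)\le I(X;J,T_-)+h(\bar Y_+|\cJ,O_s)-h(\bar Y_+|\cJ,O_s,X).
\end{equation}

Under $\mathsf Q$, the law of $T_+$ given $(J,T_-)$ is Gaussian with precisions $\gamma_k-w_k$. Call its density $\mathsf q(\cdot|J)$. Let $\vartheta=\Theta_+-\E[\Theta_+|\cJ,O_s]$. This vector has mean zero given $(T,J)$. Bounding entropy by cross-entropy,
\begin{align}
h(\bar Y_+|\cJ,O_s)&\le-\E\log\mathsf q(T_++\vartheta|J)\nonumber\\
&\le h(T_+|J,T_-)+\mathsf D+\frac12\sum_{k\in\cI}(\gamma_k-w_k)\epsilon_k(s).\label{eq:f1}
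\end{align}
The last step uses the chain rule for relative entropy.

Given $(X,J,T_-)$, the vector $T_+$ is Gaussian with precision $\Gamma$. Its centered part $Z'$ is independent of $(X,\cJ,\Theta,O_s)$. As an observation of $\Theta_+$, the pair $(O_s,\Theta_++Z')$ is equivalent to $O_{s+1}$. With $\psi(s)=\sum_{k\in\cI}\gamma_k\epsilon_k(s)$, formula \eqref{eq:immse} gives
\begin{align}
h(\bar Y_+|\cJ,O_s,X)&=h(Z')+I(\Theta_+;\Theta_++Z'|\cJ,O_s)\nonumber\\
&=h(T_+|X,J,T_-)+\frac12\int_s^{s+1}\psi(r)\,dr.\label{eq:f2}
\end{align}

Now $I(X;J,T_-)+I(X;T_+|J,T_-)=I(X;T)$, and $\psi$ is nonincreasing. Combining \eqref{eq:star}--\eqref{eq:f2} yields
\[
\sum_{k\in\cI}w_k\epsilon_k(s)\le2n\delta+\psi(s)-\psi(s+1).
\]
The left side is nonincreasing in $s$. The estimate $O_s/\sqrt s$ of $\Gamma^{1/2}\Theta_+$ shows that $\psi(s)\le n/s$. Hence $\int_{s/2}^s[\psi(r)-\psi(r+1)]\,dr\le\psi(s/2)\le2n/s$. Averaging the last display over $[s/2,s]$ proves the lemma.
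\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
The first assertion was shown above. For the second, expand $I(T_+,J_+;Y|T_-,J_-)$ in two ways. Since conditioning reduces entropy,
\begin{equation}\label{eq:count}
h(Y)\ge h(Y|T,J)+h(T_+|T_-)+\left[h(\zeta_{1+})-h(J_+|Y,T_-)\right]-h(T_+|Y,J,T_-).
\end{equation}
The power constraints give $h(Y)\le\frac n2\log(2\pi e(\sqrt{P_R}+c)^2)$. Together with Lemma \ref{lem:causal}, this shows that the mutual information just expanded is finite. We bound the last three terms of \eqref{eq:count}.

First, let $r=\E\|T_+\|^2/(\lambda|\cI|)$. The maximum entropy bound gives $\frac{|\cI|}2(r-1-\log r)\le\mathsf D\le n\delta$. Since $r-1-\log r\ge(1-r)^2/2$ for $r\le1$, we get $|\cI|(1-r)\le2n\sqrt\delta$. By the chain rule for relative entropy,
\begin{equation}\label{eq:c1}
h(T_+|T_-)\ge\frac{|\cI|}2\left(\log2\pi\lambda+r\right)-\mathsf D\ge\frac{|\cI|}2\log(2\pi e\lambda)-2n\sqrt\delta.
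\end{equation}

Second, let $\mathbf e=T_+-\E[T_+|Y,T_-,\Omega]$. Lemma \ref{lem:coarse} and \eqref{eq:pert} give
\begin{equation}\label{eq:c2}
h(J_+|Y,T_-)\le I(T;\Omega)+h(\zeta_{1+}+\mathbf e)\le h(\zeta_{1+})+cn\delta^{1/32}.
\end{equation}

Third, take $s=\delta^{-3/4}$. Since $\bar Y=T+\Theta$,
\[
h(T_+|Y,J,T_-)=h(\Theta_+|Y,\cJ)\le I(T;\Omega)+I(\Theta_+;O_s|Y,\cJ,\Omega)+h(\Theta_+|\cJ,O_s).
\]
Given $Y$, estimating $\Theta_+$ is equivalent to estimating $T_+$. So \eqref{eq:immse} and Lemmas \ref{lem:coarse} and \ref{lem:fine} give
\[
I(\Theta_+;O_s|Y,\cJ,\Omega)\le\frac{cn}\kappa\int_0^s\min\{\delta^{1/8},\delta+r^{-2}\}\,dr\le\frac{cn}{\kappa}\left(2\delta^{1/16}+\delta^{1/4}\right).
\]
Also $h(\Theta_+|\cJ,O_s)\le\frac12\sum_{k\in\cI}\log(2\pi e\,\epsilon_k(s))$. Apply the inequality of arithmetic and geometric means to the numbers $w_k\epsilon_k(s)$, and use Lemma \ref{lem:fine} again. The result is
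\begin{equation}\label{eq:c3}
h(T_+|Y,J,T_-)\le\frac12\sum_{k\in\cI}\log\frac{2\pi e\,n(2\delta+4\delta^{3/2})}{|\cI|\,w_k}+cn\delta^{1/32}.
\end{equation}

Substitute Lemma \ref{lem:causal} and \eqref{eq:c1}--\eqref{eq:c3} in \eqref{eq:count}, and let $n\to\infty$. The set $\cE_\kappa=\{w>\kappa\}$ is a finite union of arcs, so the Riemann sums converge. With $\mu_\kappa=\av{1}_{\cE_\kappa}$ and $\lambda w=gS$, we obtain
\[
2\log(\sqrt{P_R}+c)\ge\log(1-\tau)+B+\av{\log gS}_{\cE_\kappa}+\mu_\kappa\log\frac{\mu_\kappa}{2\delta+4\delta^{3/2}}-c\,\delta^{1/32}.
\]
The zeros of $\lambda g-1$ have finite order, so $\mu-\mu_\kappa=O(\kappa^{\beta})$ for some $\beta>0$. Thus $(\mu-\mu_\kappa)\log(1/\delta)\to0$. As $\delta\to0$, the right side is therefore $\log(1-\tau)+\mu\log(K/\delta)+o(1)$, and the $o(1)$ does not depend on $P_R$. The theorem follows.
\end{proof}

\section{Capacity at High Relay Power}
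We now combine the two bounds to obtain the main result.

\begin{theorem}\label{thm:main}
Consider the channel \eqref{eq:model} with a strictly causal relay, independent noises and fixed $P_S>0$. Assume that $H_{SR},H_{SD},H_{RD},N_R,N_D$ have no zeros on the unit circle. Let $L$ and $K$ be given by \eqref{eq:L} and \eqref{eq:K}.
\begin{enumerate}
\item[(a)] If $L<0$, then $C(P_R)=C_\infty$ for all $P_R\ge P^*$, where
\[
\sqrt{P^*}=\frac12\|p\|_1\sqrt{P_Y}+\sqrt{2\pi e}\left(2+\frac12\|q\|_1\right)\exp\left(C_\infty+\frac12\av{\log\frac{g}{a_{SD}a_{RD}}}\right).
\]
\item[(b)] If $L\ge0$, then $C(P_R)<C_\infty$ for every finite $P_R$, and
\[
\lim_{P_R\to\infty}P_R^{1/\mu}\left(C_\infty-C(P_R)\right)=K.
\]
\end{enumerate}
In particular, $C_\infty$ is attained at a finite relay power if and only if $L<0$.
\end{theorem}

Part (b) requires a suitable relay filter. It is constructed in Appendix C.

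\begin{lemma}\label{lem:filter}
If $L\ge0$ and $\eta>0$, there is an admissible $G=u/v$ such that
\[
\lim_{\theta\downarrow0}\left[2\log M(v)+\av{\log(gtD_\theta)}+\mu\log\theta\right]\le\av{\log gS}_{\cE}+B+\eta.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Since $L<0$, the filter $G=F$ is admissible, with $u=z^Lp$ and $v=q$. By \eqref{eq:ident}, $D_\theta=g/(a_{SD}a_{RD})$ for every $\theta$. Use the realization of Lemma \ref{lem:real}(i), and choose $P_U$ so that the second term in Theorem \ref{thm:ach} equals $C_\infty$. Then $\sqrt{P_A}+\sqrt{P_U}=\sqrt{P^*}$. Letting $\theta\downarrow0$ gives $C(P_R)\ge C_\infty$ for $P_R\ge P^*$. Theorem \ref{thm:conv} gives the reverse inequality.

(b) Fix $\eta>0$. Take the filter of Lemma \ref{lem:filter} and the realization of Lemma \ref{lem:real}(ii). Neither depends on $P_R$. For $P_R>P_A$, put $P_U=(\sqrt{P_R}-\sqrt{P_A})^2$ and define $\theta$ by
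\[
\mu\log\theta=\av{\log gS}_{\cE}+B+4\eta-\log P_U.
\]
As $P_R\to\infty$, we have $\theta\to0$, and the second term in Theorem \ref{thm:ach} is at least $C_\infty+\eta/2-o(1)$. For large $P_R$ it follows that
\[
C_\infty-C(P_R)\le\mu\theta/2=Ke^{4\eta/\mu}P_U^{-1/\mu}.
\]
Since $P_U/P_R\to1$ and $\eta$ is arbitrary, the upper limit in (b) is at most $K$.

If $C(P_R)=C_\infty$ for some finite $P_R$, then Theorem \ref{thm:conv} applies with every small $\delta$, which is impossible. So the difference is positive, and we have just seen that it tends to zero. For large $P_R$, let $\delta$ decrease to $C_\infty-C(P_R)$ in Theorem \ref{thm:conv}. The lower limit in (b) is then at least $(1-2\tau)^{1/\mu}K$. Letting $\tau\downarrow0$ completes the proof.
\end{proof}

The two cases have a common interpretation. Each zero $z_0$ of $F$ outside the unit circle multiplies $K$ by $|z_0|^{-2/\mu}$. The condition $L<0$ says that $F$ has a zero at infinity, and in that case the loss disappears at a finite power.

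\section{Illustrative Examples}
\subsection{Memoryless links and white noise}
Here $L=0$ and $\mu=\rho=1$, so $K=a_{SR}P_S/(2a_{RD})$. This agrees with the first-order loss of the classical Gaussian CF rate \cite{EK}.

\subsection{A weak echo}
Let the noises be white with unit variance, $H_{SR}=H_{RD}=1$, and $H_{SD}=1+\varepsilon z^{-1}$ with $0<\varepsilon<1$. Then $F=1/(1+\varepsilon z)$, so $L=-1$, $p=1/\varepsilon$ and $q=1+z^{-1}/\varepsilon$. The analog part of the relay signal is
\[
x_i=\frac{Y_{R,i-1}-x_{i-1}}{\varepsilon}\ \bmod\Delta,\qquad \Delta=\sqrt{P_Y}/\varepsilon.
\]
The capacity equals $C_\infty$ above a relay power that is $O(\varepsilon^{-2})$ as $\varepsilon\to0$. At $\varepsilon=0$, no finite power suffices.

Noise color has the same effect. If all links are memoryless, the destination noise is white and the relay noise is not, then $L=-i_R<0$.

\subsection{Comparison with decode-and-forward and compress-and-forward}
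The DF and CF rates of \cite[Theorems 3 and 5]{CM} do not change when $H_{RD}$ is multiplied by a delay. A long enough delay makes $L\ge0$. By Theorem \ref{thm:main}(b), both rates are therefore below $C_\infty$ at every finite $P_R$. They are thus strictly below capacity whenever $L<0$ and $P_R\ge P^*$.

These rates can also miss the constant in part (b) by an arbitrarily large factor. Take white noises and $H_{SD}=H_{RD}=1$, and compare $H_{SR}=\varepsilon+z^{-1}$ with $H_{SR}=1+\varepsilon z^{-1}$, where $0<\varepsilon<1$. The magnitudes agree, so the rates of \cite{CM} agree. Both channels have $L=1$, but $\rho=1$ for the first and $\rho=1/\varepsilon$ for the second. On the second channel, the loss of those rates is therefore asymptotically at least $\varepsilon^{-2/\mu}$ times the optimal loss.

\subsection{The spectral cut-set expression}
The expression in \cite[Theorem 4]{CM} comes from a block-memoryless model, in which the relay reacts only to earlier blocks. It need not bound the capacity when the relay reacts to earlier symbols. The reason is the effect found in \cite{EHM}.

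Take unit white noises, $H_{SR}=H_{RD}=1$, $H_{SD}=2z^{-1}$, $P_S=1$ and $P_R=\frac12$. The relay $X_{R,i}=\frac12Y_{R,i-1}$ gives a signal-to-noise ratio of $5$, so the capacity is $C_\infty=\frac12\log6$. In the notation of \cite{CM}, put $\beta=\av{\alpha(\omega)P_S(\omega)}$. By the Jensen and Cauchy--Schwarz inequalities, their expression is at most
\[
\max_{0\le\beta\le1}\frac12\log\min\left\{1+5\beta,\ \tfrac{11}2+2\sqrt{2(1-\beta)}\right\}<\frac12\log6.
\]

\section{Conclusions}
For Gaussian relay channels with finite memory, independent noises and no spectral nulls, the sign of the integer $L$ decides whether a strictly causal relay of finite power can attain $C_\infty$. If it can, the capacity is known exactly above the threshold $P^*$. If it cannot, the exponent and the constant of the loss at high relay power are known. We do not claim that $P^*$ is the smallest threshold. That threshold, the capacity at moderate relay power, and channels with spectral nulls or mutually correlated noises are not settled here.

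\appendices
\section{Proof of Lemma \ref{lem:real}}
A random vector in $\mathbb Z^r$ with second moment matrix $\Sigma$ has entropy at most $\frac12\log\det(2\pi e(\Sigma+I/12))$. This follows by adding an independent vector that is uniform on the centered unit cube.

(i) Let $\Delta=\|u\|_1\sqrt{P_Y}$ and
\[
x_i=(u*y)_i-\sum_{j\ge1}v_jx_{i-j}-\Delta W_i,
\]
where the integer $W_i$ is chosen so that $x_i\in[-\Delta/2,\Delta/2)$. Let $W=(W_1,\dots,W_n)$. Properties 1 and 2 and the value of $P_A$ are immediate. Since $\Delta W=u*y-v*x$, the root mean square of the entries of $W$ is at most $1+\frac12\|v\|_1+o(1)$. The entropy bound gives the stated $R_A$.

(ii) Let $r=\max\{\deg u,\deg v,1\}$. Write the causal filter $u/v$ in companion form,
\[
\mathbf s_{i+1}=\mathbf A\mathbf s_i+\mathbf b\,y_i,\qquad x_i=\mathbf c^T\mathbf s_i,\qquad \mathbf s_1=0,
\]
where $\mathbf A$ has characteristic polynomial $z^rv(z)$. Fix an integer $k$ and a step $\Delta$. At each time $i=jk$, subtract $\Delta W_j$ from the new state, choosing $W_j\in\mathbb Z^r$ so that the result lies in $[-\Delta/2,\Delta/2)^r$. Let $W$ be the list of these corrections.

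Property 2 follows from linearity. Each $x_i$ is a bounded linear function of the last corrected state and at most $k$ preceding inputs. This gives property 1 and a finite $P_A$. Moreover,
\[
\Delta W_j=\mathbf A^k\mathbf s_{(j-1)k+1}-\mathbf s_{jk+1}+\sum_{l=0}^{k-1}\mathbf A^l\mathbf b\,y_{jk-l}.
\]
Choose $\Delta$, depending on $k$ and $P_Y$, so large that the mean squared norm of the last sum, averaged over $j$, is at most $\Delta^2$ for large $n$. The average second moment matrix of the $W_j$ is then at most $c(I+\mathbf A^k(\mathbf A^k)^T)$, with $c$ depending only on $r$. By the entropy bound and the concavity of $\log\det$,
\[
\frac1nH(W)\le\frac1{2k}\log\det\left(I+\mathbf A^k(\mathbf A^k)^T\right)+\frac ck.
\]
The determinant is the sum of the squared Frobenius norms of the exterior powers of $\mathbf A^k$. By Gelfand's spectral radius formula, the first term tends to $\sum_i\log^+|\lambda_i(\mathbf A)|$ as $k\to\infty$. This sum is $\log M(v)$ by Jensen's formula. Taking $k$ large proves (ii).\hfill$\square$

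\section{Proof of Lemma \ref{lem:coarse}}
The first bound follows from $I(T;\Omega)\le\frac12\delta^{1/4}\E\|T_+\|^2$ and $\E\|T\|^2\le cn$.

For the second, let $\eta=\sqrt\delta$, let $\Xi_1$ be an independent standard normal vector, and put
\[
T'=T_++\sqrt\eta\,\Xi_1,\qquad \cL=(T',T_-,Y_R,A),\qquad \cK=(\bar Y_++\sqrt\eta\,\Xi_1,\bar Y_-,T_-).
\]
By \eqref{eq:Y}, $\cK$ is a function of $\cL$. Given $(\cL,X)$, the coordinates of $T_+$ are independent Gaussian variables with precisions $\pi_k$ and means $(g_kX_k+\ell_k)/\pi_k$, where
\[
\pi_k=g_k+\frac1{\nu_k}+\frac1\eta,\qquad \ell_k=\frac{(T+\zeta)_k}{\nu_k}+\frac{T'_k}\eta.
\]
We construct an estimation error for $T'$ and bound its correlation with $X_+$ from both sides.

\emph{Upper bound.} We have
\[
I(X;\bar Y_+|\cK)\le h(\sqrt\eta\,\Xi_1)-h(T_+|\cL,X)=\frac12\sum_{k\in\cI}\log(\eta\pi_k)\le cn\eta.
\]
Thus $I(X;\cK)\ge I(X;Y)-cn\eta$. Also $I(X;\cL)\le I(X;T)$. By \eqref{eq:star}, $I(X;\cL|\cK)\le cn\sqrt\delta$.

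Let $\Omega_r=\sqrt r\,T'+\Xi$ and $r_0=\delta^{1/4}$. Data processing and \eqref{eq:immse} give
\begin{align*}
cn\sqrt\delta\ge I(X;\Omega_{r_0}|\cK)&=I(T';\Omega_{r_0}|\cK)-I(T';\Omega_{r_0}|\cK,X)\\
&=\frac12\int_0^{r_0}\E\left\|\E[T'|\cK,\Omega_r,X]-\E[T'|\cK,\Omega_r]\right\|^2dr.
\end{align*}
Fix $r\le r_0$ for which the integrand is at most $cn\delta^{1/4}$, and put $\mathbf e=T'-\E[T'|\cK,\Omega_r]$. Conditioning on $(\cK,\Omega_r,X)$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:up}
\E[X_+^T\mathbf e]\le cn\delta^{1/8}.
\end{equation}

\emph{Lower bound.} Under $\mathsf Q$, the coordinates of $T_+$ given $\cL$ are independent Gaussian variables with precisions $\pi_k-w_k$ and means $\ell_k/(\pi_k-w_k)$. The actual conditional mean of $T_k$ differs from this mean by
\[
\frac{g_k}{\pi_k}\left(\E[X_k|\cL]-\hat X_k\right),\qquad \hat X_k=\frac{w_k\,\ell_k}{g_k(\pi_k-w_k)}.
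\]
The relative entropy of any law with respect to a Gaussian law is at least half the squared difference of their means, weighted by the Gaussian precision. The chain rule therefore gives
\[
\sum_{k\in\cI}\frac{(\pi_k-w_k)g_k^2}{\pi_k^2}\,\E\left(\E[X_k|\cL]-\hat X_k\right)^2\le2\mathsf D\le2n\delta.
\]
The weights are at least a constant multiple of $\eta$. The definition of $\ell_k$ also gives $\sum_{k\in\cI}\E(\hat X_k-w_kT_k'/g_k)^2\le cn\eta^2$. Hence
\[
\sum_{k\in\cI}\E\left(\E[X_k|\cL]-w_kT'_k/g_k\right)^2\le cn\sqrt\delta.
\]
The vector $\mathbf e$ is a function of $(\cL,\Xi)$, and $\Xi$ is independent of $(X,\cL)$. Further, $\E\|\mathbf e\|^2\le cn$ and $\E[T'_k\mathbf e_k]=\E\mathbf e_k^2$. It follows that
\begin{equation}\label{eq:low}
\E[X_+^T\mathbf e]=\E\left[\E[X_+|\cL]^T\mathbf e\right]\ge\sum_{k\in\cI}\frac{w_k}{g_k}\,\E\mathbf e_k^2-cn\delta^{1/4}.
\end{equation}

Since $w_k>\kappa$ on $\cI$, \eqref{eq:up} and \eqref{eq:low} give $\E\|\mathbf e\|^2\le cn\delta^{1/8}/\kappa$. The pair $(\cK,\Omega_r)$ is a function of $(Y,T_-,\sqrt r\,T_++\Xi,\Xi_1)$. So $T_+=T'-\sqrt\eta\,\Xi_1$ can be estimated from these four vectors with error $\mathbf e$. The vector $\Xi_1$ is independent of $(T,Y,\Xi)$ and can be dropped. Raising $r$ to $r_0$ cannot increase the minimum error, which proves the lemma.\hfill$\square$

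\section{Proof of Lemma \ref{lem:filter}}
By \eqref{eq:T},
\[
\tilde Y+GY_R=\left(\phi^{-1}-(F-G)H_{SR}\right)T-(F-G)H_{SR}\zeta.
\]
Comparing the spectra of the two sides when $X=0$ gives
\[
\frac1{a_{RD}}+|G|^2N_R=\sigma|F-G|^2+\frac1g\left|\phi^{-1}-(F-G)H_{SR}\right|^2.
\]
Put $\chi=v(F-G)=vF-u$, and suppose that $\chi$ has no zeros on the unit circle. On $\cE$, the function $\theta gtD_\theta|v|^2$ decreases to $gS\sigma|\chi|^2$ as $\theta\downarrow0$. On $\cE^c$, we have $gt=1$ and $w=0$. By monotone convergence, the limit in the lemma equals
\begin{equation}\label{eq:Phi}
\av{\log gS}_{\cE}+\av{\log(\sigma|\chi|^2)}+\av{\log\left(1+\frac{|v/\phi-\chi H_{SR}|^2}{g\sigma|\chi|^2}\right)}_{\cE^c}.
\end{equation}
This expression is defined even if $v$ has zeros on the unit circle. It is continuous in the coefficients of $v$ as long as $\chi$ has none. Replacing $v(z)$ by $v(rz)$, for a suitable $r$ close to $1$, removes any such zeros of $v$. We may therefore ignore that requirement on $v$.

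Since $L\ge0$ and $p_0\ne0$, the polynomials $p$ and $z^{-L-1}q$ in $z^{-1}$ are coprime. Choose real polynomials $u_0,v_0$ with $pv_0-z^{-L-1}qu_0=p_0$. For any real polynomial $y$ in $z^{-1}$, set
\[
v=v_0+z^{-L-1}qy,\qquad u=z^{-1}(u_0+py).
\]
Then $v(\infty)=1$, $u(\infty)=0$ and $\chi=z^Lp_0/q$. By \eqref{eq:B}, the second term of \eqref{eq:Phi} equals $B$ for every $y$. Moreover,
\[
v/\phi-\chi H_{SR}=z^{-L-1}(q/\phi)(y-y^*)
\]
for a bounded function $y^*$ that does not depend on $y$ and satisfies $y^*(\bar z)=\overline{y^*(z)}$. The third term of \eqref{eq:Phi} is thus at most $c\av{|y-y^*|^2}_{\cE^c}$.

Polynomials in $z^{-1}$ are dense in $L^2(\cE^c)$. Indeed, a function orthogonal to all of them, extended by zero to $\cE$, lies in the Hardy space $H^2$. It vanishes on a set of positive measure, so it is zero by the uniqueness theorem of F. and M. Riesz. Since $\cE^c$ is symmetric, replacing the coefficients of $y$ by their real parts does not increase the approximation error. The third term can therefore be made smaller than $\eta/2$, which proves the lemma.\hfill$\square$

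\end{document}
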